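Claude

*Autonomous unpublished manuscript*

Article

# Minimum Mutual Information under Gaussian Marginals: Minimax Sample Size and the Highest Estimable Moment Order

**Abstract:** The Minimum Mutual Information (MinMI) of order $j$ is the least mutual information (MI) compatible with standard Gaussian marginals and the $j(j-1)/2$ cross moments of total order at most $j$. We determine how well it can be estimated from $N$ iid outcomes, uniformly over all laws whose MI is at most a fixed number $B$. As $j\to\infty$, the minimax absolute error is $\min\{1,j^{j/4}N^{-1/2}\}$, up to a factor $e^{O(j\log\log j)}$. The rank-based plug-in estimator of Pires and Perdigão, capped at $B$, attains this rate. A sharp threshold follows. That estimator is uniformly consistent for $j\le(2-\varepsilon)\log N/\log\log N$, whereas for $j\ge(2+\varepsilon)\log N/\log\log N$ no estimator has an asymptotically smaller worst-case error than the constant $B/2$. The lower bound comes from explicit laws, depending on $j$, whose MI is asymptotically all captured by the moments of order $j$. Adding a fraction $j^{-j/2+o(j)}$ of independent Gaussian outliers preserves their MI and sends their MinMI to zero. A second construction shows that a sample size exponential in $j$ is still needed, for a small constant accuracy, when the copula density is bounded by 2.

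**Keywords:** mutual information; maximum entropy; non-Gaussianity; normal scores; minimax risk; outliers

**MSC Codes:** 62B10, 62C20, 94A17

## 1. Introduction

### 1.1. The State of the Art

The MinMI principle [1] bounds the MI of two random variables from below by the least MI compatible with their marginals and a finite set of cross expectations. Pires and Perdigão [2] developed it for variables made standard Gaussian by monotone morphisms, with monomials of total order at most $j$ as constraints. This gives an increasing sequence of bounds $I_j$, and $I_j-I_2$ measures non-Gaussian dependence.

In [3] (PP13 hereafter), the same authors estimate $I_j$ by replacing the data with Gaussian quantiles of their ranks and plugging in the sample moments. A Taylor expansion at fixed $j$ leads them to the rule that an error $\varepsilon$ requires about $O(m)/\varepsilon^2$ outcomes, where $m=j(j-1)/2$ is the number of cross constraints. They caution that the factor $O(m)$ grows near the boundary of the allowed expectations, and they observe over-fitting driven by outliers at $j=6$ and $8$. This leaves open how large the factor can be, and whether another estimator could reach much higher orders.

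Related work does not settle these questions. Macke, Murray and Latham [4] show that the plug-in maximum entropy (ME) bias can far exceed $m/(2N)$ outside the model, which concerns one estimator. Sei and Yano [5] prove consistency in minimum information models with a fixed set of constraints. Barron and Sheu [6] let the polynomial order grow like a power of $N$, for smooth log-densities on a bounded interval. Straszak and Vishnoi [7] prove polynomial stability of ME distributions on finite supports of low facet complexity. Alghamdi and Calmon [8] study other moment-based information estimators and prove their consistency.

On the negative side, McAllester and Stratos [9] show that distribution-free lower confidence bounds on MI cannot exceed $O(\log N)$. This imposes nothing when the MI is bounded. We know of no earlier minimax bounds for $I_j$.

### 1.2. The Rationale of the Paper

We show that, over laws of bounded MI, the worst-case value of the factor in the rule of PP13 is $j^{j/2}e^{O(j\log\log j)}$. No estimator avoids this cost, even with known marginals, and the estimator of PP13 pays no more.

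The lower bound mixes a law with a fraction of outliers too small to appear in the sample, a device also used in [9]. It is well known that rare outliers can move high moments (e.g., [10]). Here we must move a bounded functional across its entire range while keeping both marginals exactly Gaussian. For this we encode the dependence in the phase of a Chebyshev polynomial, so that only moments of order close to $j$ detect it. A bounded reweighting of the outliers then reproduces those moments. This correction is in the spirit of the Gaussian moment-matching constructions of [11].

For the upper bound, treating each moment separately would cost a variance of order $E(X^{2j})=j^{j+o(j)}$, the square of the correct factor. We use Kantorovich duality to replace each polynomial by a non-negative function of small mean. Non-negativity halves the exponent, both for the sampling error and for the error due to ranks.

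Section 2 states the results. Section 3 bounds the error of the plug-in estimator, Section 4 proves the matching lower bound, and Section 5 treats bounded copula densities. Conclusions are in Section 6 and some technical proofs are in Appendix 1.

## 2. Minimum Mutual Information and Its Minimax Risk

### 2.1. The Formalism

Let $\gamma$ be the standard Gaussian law, with density $\varphi$ and distribution function $\Phi$, and let $\gamma_2=\gamma\otimes\gamma$. We write $Qf=\int f\,dQ$. Let $\Pi$ be the set of laws on $\mathbb R^2$ with both marginals $\gamma$. The MI of $P\in\Pi$ is the Kullback–Leibler divergence $I(P)=D(P\|\gamma_2)$, and $dP/d\gamma_2$ is its copula density in Gaussian coordinates. For $B>0$, put $\Pi_B=\{P\in\Pi:I(P)\le B\}$.

For $j\ge2$, let $V_j$ be the $m$-dimensional span of the monomials $x^ry^s$ with $r,s\ge1$ and $r+s\le j$. We identify the cross expectations of $Q$ with the linear functional $\theta_Q:p\mapsto Qp$ on $V_j$. The MinMI is

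$$I_j(P)=J(\theta_P),\qquad J(\theta)=\inf\{D(Q\|\gamma_2):Q\in\mathcal A,\ \theta_Q=\theta\},\tag{1}$$

with $\inf\emptyset=+\infty$. PP13 consider two choices of $\mathcal A$. The first imposes the marginals, so that $\mathcal A=\Pi$. The second imposes only the Gaussian marginal moments up to order $j$, and then $J$ equals $\log(2\pi e)$ minus the ME. **All our results hold for both choices.** In both cases $J$ is convex and $0\le I_j(P)\le I(P)$.

Let $(X_l,Y_l)$, $l=1,\dots,N$, be iid with law $P$. The normal scores are $\hat X_l=\Phi^{-1}(\operatorname{rank}(X_l)/(N+1))$, and likewise $\hat Y_l$. Let $E_N$ and $\hat E_N$ denote averages over the pairs $(X_l,Y_l)$ and $(\hat X_l,\hat Y_l)$, respectively. The estimator of PP13, capped at $B$, is

$$\hat I_{N,j}=\min\{B,J(\hat\theta)\},\qquad\hat\theta(p)=\hat E_Np.\tag{2}$$

It uses only ranks, so it applies to data with unknown continuous marginals. We compare it with the minimax risk

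$$\mathcal R_{N,j}=\inf_{\tilde I}\sup_{P\in\Pi_B}E|\tilde I-I_j(P)|,\tag{3}$$

where $\tilde I$ may use the exact values $(X_l,Y_l)$. A constant estimator gives $\mathcal R_{N,j}\le B/2$.

### 2.2. Theorems about the Sample Size

**Theorem 1:** Fix $B>0$. There are constants $C=C(B)$, $j_0=j_0(B)$ and an absolute constant $c>0$ with the following properties.

(a) For all $j\ge2$ and $N\ge1$,
$$\sup_{P\in\Pi_B}E|\hat I_{N,j}-I_j(P)|\le\frac{(Cj\log j)^{j/4}}{\sqrt N}.$$

(b) For all $j\ge j_0$ and $N\ge1$,
$$\mathcal R_{N,j}\ge\frac B{40}\min\Big\{1,\frac{(cj/\log j)^{j/4}}{\sqrt N}\Big\}.$$

(c) If $j\to\infty$ and $N\le(cj/\log j)^{j/2}$, then $\mathcal R_{N,j}\to B/2$.

Thus, for any fixed accuracy in $(0,B/2)$, the logarithm of the required sample size is $\frac j2\log j+O(j\log\log j)$. Since $j\sim a\log N/\log\log N$ gives $\frac j2\log j\sim\frac a2\log N$, we obtain a sharp threshold.

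**Corollary 1:** Fix $B,\varepsilon>0$, and let $N\to\infty$ with $j=j(N)\ge2$. If $j\le(2-\varepsilon)\log N/\log\log N$, the risk of $\hat I_{N,j}$ tends to zero uniformly on $\Pi_B$. If $j\ge(2+\varepsilon)\log N/\log\log N$, then $\mathcal R_{N,j}\to B/2$.

The lower bounds rest on the following example.

**Theorem 2:** There is an absolute constant $C_0$ such that the following holds with $t_j=(C_0\log j/j)^{j/2}$. For every $b>0$ there are laws $P_0\in\Pi$, depending on $j$, whose mixtures $P_t=(1-t)P_0+t\gamma_2$ satisfy, as $j\to\infty$,
$$I(P_0)\to b,\qquad I_j(P_0)\to b,\qquad I(P_{t_j})\to b,\qquad I_j(P_{t_j})\to0.$$

These laws have very large copula densities in their tails. Excluding such tails does not restore a polynomial sample size.

**Theorem 3:** There is an absolute constant $c>0$ such that, for all large $j$ and all $N\le e^{cj}$, every estimator $\tilde I$ has $E|\tilde I-I_j(P)|\ge1/400$ for some $P\in\Pi$ with $dP/d\gamma_2\le2$.

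### 2.3. Conventions and Tools

Constants $C,c$ may change between lines. They may depend on $B$ in Lemma 2, Proposition 1 and Section 3.3, and are absolute in the other proofs. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. We use the following standard results.

- **Kantorovich duality** ([12], Theorem 5.10). For continuous $f$ of polynomial growth, $\sup_{Q\in\Pi}Qf$ is the infimum of $\gamma a_1+\gamma a_2$ over integrable $a_1,a_2$ with $a_1(x)+a_2(y)\ge f(x,y)$.
- **The multivariate Remez inequality** [13]. If $K\subset\mathbb R^d$ is a convex body, $F\subset K$ has positive volume and $\deg q\le j$, then $\sup_K|q|\le(4d|K|/|F|)^j\sup_F|q|$.
- **Hypercontractivity** ([14], Chapter 5). If $\deg q\le j$, then $\|q\|_{L^4(\gamma)}\le3^{j/2}\|q\|_{L^2(\gamma)}$. By Hölder's inequality, $\|q\|_{L^2(\gamma)}\le3^j\|q\|_{L^1(\gamma)}$.
- **The two-point bound** ([15], Chapter 2). Every estimator has, under $P$ or under $P'$, an expected absolute error of at least
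$$\tfrac12|I_j(P)-I_j(P')|\,\big(1-\mathrm{TV}(P^{\otimes N},P'^{\otimes N})\big).\tag{4}$$

Every $Q$ admissible for $\theta_P$ in (1) shares all moments of total order at most $j$ with $P$. The Gibbs variational inequality therefore gives, for every polynomial $G\ge0$ of degree at most $j$,

$$I_j(P)\ge-PG-\log\gamma_2e^{-G}.\tag{5}$$

The next lemma is proved in Appendix 1.

**Lemma 1:** Let $X,X',Y,Y'$ be standard Gaussian variables with an arbitrary joint law, such that $|\Phi(X)-\Phi(X')|\le1/n$ and $|\Phi(Y)-\Phi(Y')|\le1/n$. If $\deg p\le j$, then
$$E|p(X,Y)-p(X',Y')|\le\|p\|(Cj)^{j/2}n^{-1/4}.$$

## 3. Errors of the Plug-In Estimator

### 3.1. The Distance to the Boundary of Allowed Expectations

Fix $P\in\Pi_B$ and define

$$\Gamma(f)=\sup_{Q\in\Pi}Qf-Pf.\tag{6}$$

This functional is non-negative and sublinear. On $V_j$, it measures how far $\theta_P$ lies from the boundary of the allowed expectations in each direction.

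**Lemma 2:** For every $p\in V_j$, we have $\|p\|\le C^j\,\Gamma(p)$.

*Proof.* By homogeneity, it suffices to show that $\Gamma(p)<1$ implies $\|p\|\le C^j$. Duality gives $g(x,y)=a_1(x)+a_2(y)-p(x,y)\ge0$ with $Pg\le1$. The set $A=\{g\le4\}\cap[-2,2]^2$ has $P(A)\ge1/2$. Data processing gives $B\ge P(A)\log(1/\gamma_2(A))-\log2$. Hence $A$ fills a fraction at least $c=c(B)$ of the area of the square.

By two applications of the Cauchy–Schwarz inequality, the quadruples $(x,x',y,y')$ with $\{x,x'\}\times\{y,y'\}\subset A$ fill a fraction at least $c^4$ of $[-2,2]^4$. On these quadruples,
$$|p(x,y)-p(x,y')-p(x',y)+p(x',y')|\le8,$$
because $a_1$ and $a_2$ cancel. The Remez inequality bounds the left side by $C^j$ on all of $[-2,2]^4$. Since $p$ vanishes on the axes, taking $x'=y'=0$ gives $|p|\le C^j$ on $[-1,1]^2$. Expanding $p$ in products of Chebyshev polynomials yields $\|p\|\le C^j$. ∎

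### 3.2. The Effects of Ranks and Sampling

Put $\Lambda(x)=[\Phi(x)(1-\Phi(x))]^{-1/2}$, and note that $\gamma\Lambda^{3/2}<\infty$. Write $(X,Y)=(X_1,Y_1)$, $\Delta_X=\hat X_1-X_1$ and $\Delta_Y=\hat Y_1-Y_1$. The following estimates are proved in Appendix 1.

**Lemma 3:** For every $P\in\Pi$:

(i) $E(\Delta_X^2\mid X,Y)\le C\Lambda(X)^2/N$, and likewise for $\Delta_Y$.

(ii) If $0<\eta\le1/2$ and a random variable $H\ge0$ satisfies $E(H^2\mid X)\le\eta^2\Lambda(X)^2$, then
$$E\min(H,H^2)+\sup_zE\big[H\,1_{\{|X-z|\le H\}}\big]\le C\eta^2\log^2(1/\eta).$$

(iii) If $f\in C^1$ and $|f|,|\nabla f|\le e^{(x^2+y^2)/32}$, then $\sup_{Q\in\Pi}Q|f|\le C$ and $E|\hat E_Nf-Pf|\le C/\sqrt N$.

The central estimate says that a function of size $M$ with small $\Gamma$ fluctuates only on the scale $\sqrt{M/N}$, up to logarithms.

**Lemma 4:** Let $R\ge1$ and $N\ge M\ge M_0$, where $M_0$ is an absolute constant. Suppose that $f\in C^2$ vanishes outside $[-R,R]^2$, that $|f|,|\nabla f|,|\nabla^2f|\le M$, and that $\Gamma(f)<1$. Then
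$$E|\hat E_Nf-Pf|\le CR\log^2M\,\sqrt{M/N}.$$

*Proof.* Choose $a_1,a_2$ such that $g(x,y)=a_1(x)+a_2(y)-f(x,y)\ge0$ and $Pg\le1$. Replace $a_1$ by $\sup_y[f(\cdot,y)-a_2(y)]$, and then $a_2$ by $\sup_x[f(x,\cdot)-a_1(x)]$. Both properties of $g$ persist.

Each $a_i$ is now $M$-Lipschitz, has oscillation at most $2M$, and is constant outside $[-R,R]$. Also, $a_i(x)+Mx^2/2$ is convex. So $a_i''$ is a signed measure on $[-R,R]$, of total mass zero and bounded below by $-M\,dx$. It follows that
$$|a_i''|(\mathbb R)\le4MR,\qquad0\le g\le1+6M.$$

We decompose the error as

$$\hat E_Nf-Pf=\sum_{i=1}^2(\hat E_Na_i-\gamma a_i)-(E_Ng-Pg)-(\hat E_Ng-E_Ng).\tag{7}$$

The distribution function of the scores is within $1/N$ of $\Phi$, so the sum is at most $4MR/N$ in absolute value. Since $Pg^2\le7M$, the second term has mean absolute value at most $\sqrt{7M/N}$.

For the third term, define $r_i(x,h)=CM\min(h,h^2)+h\,|a_i''|([x-h,x+h])$. Whenever $a_1'(x)$ and $a_2'(y)$ exist, which holds $P$-almost surely,

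$$|g(x+h,y+h')-g-h\,\partial_xg-h'\partial_yg|\le r_1(x,|h|)+r_2(y,|h'|),\tag{8}$$

where $g$ and its derivatives are evaluated at $(x,y)$. For $H$ as in Lemma 3(ii), Fubini's theorem gives

$$E\,r_1(X,H)\le CMR\,\eta^2\log^2(1/\eta),\tag{9}$$

and likewise for $r_2$. We apply this twice.

First take $H=|\Delta_X|$ and $\eta=C/\sqrt N$, and likewise for $\Delta_Y$. The remainder in (8) then contributes at most
$$CMR\,N^{-1}\log^2N\le CR\log^2M\sqrt{M/N},$$
since $N^{-1/2}\log^2N$ decreases for $N\ge e^4$.

Next take $H=\eta\Lambda(X)$ with $\eta=M^{-1/2}$. We use non-negativity to control the derivative, as in Glaeser's inequality. In (8), set $h'=0$ and $h=\pm H$, with sign opposite to that of $\partial_xg$. Since $g\ge0$, we get $H|\partial_xg|\le g+r_1(X,H)$. By (9),
$$E\big[\Lambda(X)|\partial_xg(X,Y)|\big]\le CR\sqrt M\log^2M.$$
Lemma 3(i) now gives $E|\Delta_X\,\partial_xg|\le CR\log^2M\sqrt{M/N}$. The same bound holds in $y$. By exchangeability of the outcomes, this bounds the third term of (7). ∎

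**Proposition 1:** There is $C=C(B)$ such that, if $p\in V_j$, $\Gamma(p)\le1$ and $N\ge(Cj\log j)^{j/2}$, then $E|\hat E_Np-Pp|\le(Cj\log j)^{j/4}/\sqrt N$.

*Proof.* By Lemma 2, $\|p\|\le C^j$. Let $R=C_1\sqrt{j\log j}$. Let $\chi$ be a cutoff equal to 1 on $[-R+1,R-1]$ and to 0 outside $[-R,R]$, with $C^2$ norm bounded by an absolute constant. Put $f=p\,\chi(x)\chi(y)$.

The function $p-f$ vanishes unless $\varrho=(x^2+y^2)^{1/2}\ge R-1$. There, it and its gradient are at most $(C\varrho)^j\le e^{\varrho^2/32}$, provided $C_1$ is large. Lemma 3(iii) bounds the error for $p-f$ and shows that $\Gamma(f)\le1+2\sup_{Q\in\Pi}Q|p-f|<C_2$. Apply Lemma 4 to $f/C_2$ with $M=(CR)^j$, and absorb $R\log^2M$ into $C^j$. ∎

### 3.3. From Expectation Errors to MinMI Errors

We now prove Theorem 1(a). The error never exceeds $B$, so we may assume the condition on $N$ in Proposition 1. Put
$$\Delta\theta=\hat\theta-\theta_P,\qquad\mathcal D=\{p\in V_j:\Gamma(p)\le1\},\qquad\delta=\sup_{p\in\mathcal D}|\Delta\theta(p)|.$$

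By Lemma 2, $\mathcal D$ is a compact neighborhood of zero. Choose $p_1,\dots,p_m\in\mathcal D$ with maximal absolute determinant. By Cramer's rule, every $p\in\mathcal D$ is a combination of them with coefficients in $[-1,1]$. Hence

$$E\delta\le m\,(Cj\log j)^{j/4}/\sqrt N.\tag{10}$$

Cut $\mathbb R$ into $n$ intervals of equal Gaussian probability. Let $K_n$ be the compact convex set of all $\theta_Q$ such that $Q\in\Pi$ has constant copula density on each product of two intervals. These densities are at most $n$, so $J\le\log n$ on $K_n$.

Given any $Q\in\Pi$, resample each coordinate independently within its interval. The resulting law $Q'$ has $\theta_{Q'}\in K_n$. By Lemmas 1 and 2, we can choose $n$ with $\log n\le Cj\log j$ such that $|Qp-Q'p|\le\Gamma(p)/2$ for all $Q\in\Pi$ and $p\in V_j$. Therefore
$$\max_{\theta\in K_n}\theta(p)\ge\theta_P(p)+\Gamma(p)/2\qquad(p\in V_j).$$
Since $|\Delta\theta(p)|\le\delta\,\Gamma(p)$, the separation theorem gives $\theta_P\pm\Delta\theta/(2\delta)\in K_n$ when $\delta>0$.

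We finish with a convexity argument of the kind used for interior points of discrete ME problems (see [7]). If $\delta\le1/2$, then
$$J(\theta_P\pm\Delta\theta)\le J(\theta_P)+2\delta\log n.$$
Together with $J(\theta_P+\Delta\theta)\ge2J(\theta_P)-J(\theta_P-\Delta\theta)$, this yields $|J(\hat\theta)-J(\theta_P)|\le2\delta\log n$. Capping at $B$ does not increase the error. If $\delta>1/2$, the error is at most $B\le2B\delta$. In all cases it is at most $2\delta(B+\log n)$, and (10) proves Theorem 1(a). ∎

## 4. Erasing the MinMI with Outliers

In this section $j$ is large, and limits are taken as $j\to\infty$.

### 4.1. Dependence Carried by a Chebyshev Phase

Put $k=\lfloor j/2\rfloor$, $d=\lceil100\log j\rceil$ and $L=\sqrt{d/2}$. On the circle $\mathbb R/2\pi\mathbb Z$, define

$$w(\alpha)=\frac L{\sqrt{2\pi}}\,\sin^2\alpha\,\Big(\frac{1+\sin\alpha}2\Big)^d.\tag{11}$$

This is a trigonometric polynomial of degree $d+2$. Consequently, for every integer $\ell\ne0$,

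$$\int w(\alpha)\cos^r\alpha\;e^{i\ell k\alpha}\,d\alpha=0\qquad\text{if }0\le r<k':=k-d-2.\tag{12}$$

Let $\mu$ be the image of $w(\alpha)d\alpha$ under $x=L\cos\alpha$. With $z=(1-x^2/L^2)^{1/2}$, its density on $(-L,L)$ is
$$\frac z{\sqrt{2\pi}}\Big[\Big(\frac{1+z}2\Big)^d+\Big(\frac{1-z}2\Big)^d\Big]\le\frac1{\sqrt{2\pi}}\Big(\frac{1+z^2}2\Big)^{d/2}=\frac{(1-x^2/d)^{d/2}}{\sqrt{2\pi}}\le\varphi(x).$$
This density converges pointwise to $\varphi$. Hence $\mu\le\gamma$ and $\kappa:=\mu(\mathbb R)\to1$.

Let $\rho(\alpha)=e^{\beta\cos\alpha}/Z$ be the von Mises density relative to the uniform law on the circle, and let $\bar c$ be the mean of $\cos\alpha$ under it. Its divergence from the uniform law, $\beta\bar c-\log Z$, runs continuously from 0 to $\infty$ with $\beta$. Fix $\beta$ so that this divergence equals $b$.

Let $(A,A')$ have density

$$\kappa^{-2}w(\alpha)w(\alpha')\,\rho(k(\alpha-\alpha')).\tag{13}$$

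Expand $\rho$ in its Fourier series and use (12) with $r=0$. This shows that (13) is a probability density with both marginals $w/\kappa$. It also shows that $k(A-A')$ has density $\rho$ under (13) and is uniform under the product of the marginals. Let $P'$ be the law of $(L\cos A,L\cos A')$.

We complete the marginals with two small pieces. Let $\nu=\gamma|_{[-L,L]}-\mu$, whose mass $\epsilon>0$ tends to zero. Let $\tau=\gamma\{|x|>L\}\le2j^{-25}$. With $n=\lceil e^{j^2}\rceil$, cut each of the two tails into $n$ intervals $W$ of mass $\tau/(2n)$, and put $S=(2n/\tau)\sum_W\gamma|_W\otimes\gamma|_W$. Define

$$P_0=\kappa P'+\frac{\nu\otimes\nu}\epsilon+S,\qquad Q_0=\frac{\mu\otimes\mu}\kappa+\frac{\nu\otimes\nu}\epsilon+S.\tag{14}$$

Both laws belong to $\Pi$. Data processing and $\mu\le\gamma$ give $D(P'\|\gamma_2)\le b+2\log(1/\kappa)$. By convexity,

$$I(P_0)\le b+2\log\frac1\kappa+2\epsilon\log\frac1\epsilon+\tau\log\frac{2n}{\tau^2}=b+o(1).\tag{15}$$

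The same bound without $b$ gives $I(Q_0)\to0$.

### 4.2. The MinMI without Outliers

Using the Chebyshev polynomials of the first and second kinds, define
$$F(x)=T_k(x/L)+i\,U_{k-1}(x/L),\qquad G(x,y)=\tfrac12|F(x)-F(y)|^2.$$
The real polynomial $G$ is non-negative, vanishes on the diagonal, has degree at most $j$, and satisfies $\|G\|\le C^j$.

We have $F(L\cos\alpha)=\cos k\alpha+i\sin k\alpha/\sin\alpha$. Thus $|F(x)-e^{ik\arccos(x/L)}|$ is at most $x^2/L^2$ for $|x|\le L/2$, and at most $k+1$ for $|x|\le L$. Since $\gamma\{|x|>L/2\}\le2j^{-6}$,

$$\int_{-L}^L|F(x)-e^{ik\arccos(x/L)}|^2\,d\gamma\to0.\tag{16}$$

Also $w\le L2^{-d}$ where $\sin\alpha\le0$, so $A\in(0,\pi)$ with probability tending to one. It follows that $F(L\cos A)-e^{ikA}\to0$ in mean square. Therefore $P'G\to1-\bar c$.

The two small pieces contribute nothing in the limit. By (16), $(\nu\otimes\nu)G/\epsilon\le2\nu|F|^2\to0$. For $S$, apply Lemma 1 to the pairs $(X,X)$ and $(X,X')$, where $X'=X$ if $|X|\le L$ and $X'$ is otherwise resampled within the interval $W$ containing $X$. This gives $SG\le(Cj)^{j/2}n^{-1/4}\to0$. Hence $P_0G\to1-\bar c$.

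The total variation distance between $\gamma_2$ and $\mu\otimes\mu/\kappa^2$ tends to zero, and the phase difference is uniform for independent angles. Hence $\gamma_2e^{-\beta G}\to e^{-\beta}Z$. Applying (5) to $\beta G$ gives
$$\liminf I_j(P_0)\ge-\beta(1-\bar c)+\beta-\log Z=b.$$
With (15), this proves that $I_j(P_0)\to b$ and $I(P_0)\to b$.

### 4.3. The MinMI with Outliers

The signed measure $\sigma=P_0-Q_0$ is the image of $\kappa^{-1}w(\alpha)w(\alpha')[\rho(k(\alpha-\alpha'))-1]\,d\alpha\,d\alpha'$. By (12), $\sigma(x^ry^s)=0$ unless $r,s\ge k'$. Moreover, $|\sigma(x^ry^s)|\le2L^j$ for $r+s\le j$.

Consider the orthonormal Hermite polynomials

$$h_r(x)=\frac1{\sqrt{r!}}\sum_{0\le l\le r/2}\frac{(-1)^l\,r!}{2^l\,l!\,(r-2l)!}\,x^{r-2l}.\tag{17}$$

For $r+s\le j$, put $\sigma_{rs}=\sigma(h_r(x)h_s(y))$. This vanishes unless $r,s\ge k'$. In that case, only terms of (17) with $2l\le r-k'\le j-2k'\le2d+5$ contribute. There are at most $j$ such terms, each with a coefficient of modulus at most $j^{2d+5}/\sqrt{k'!}$, and the same holds for $h_s$. Since $k'!\ge k!\,j^{-d-2}\ge(cj)^{j/2}$ and $d=O(\log j)$,

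$$|\sigma_{rs}|\le\frac{2L^j\,j^{4d+12}}{k'!}\le\Big(\frac{C\log j}j\Big)^{j/2}.\tag{18}$$

By hypercontractivity, the functional $q\mapsto\gamma(qh_r)$ has norm at most $3^j$ on the polynomials of degree at most $j$ in $L^1(\gamma)$. The Hahn–Banach theorem gives functions $\psi_r$ with $|\psi_r|\le3^j$ and $\gamma(\psi_rh_s)=1_{\{r=s\}}$ for $0\le r,s\le j$. Put
$$u(x,y)=\sum_{r,s\ge k',\ r+s\le j}\sigma_{rs}\,\psi_r(x)\psi_s(y).$$

The signed measure $u\gamma_2$ has zero marginals, because $\gamma\psi_r=0$ for $r\ge1$. It has the same moments as $\sigma$ up to total order $j$. By (18), $|u|\le t_j$ for a suitable absolute constant $C_0$.

Take $t=t_j$ and define

$$Q_*=(1-t)Q_0+t\Big(1+\frac{1-t}t\,u\Big)\gamma_2.\tag{19}$$

The function in large parentheses is a copula density with values in $[0,2]$. Thus $Q_*\in\Pi$, and $Q_*$ has the same moments as $P_t$ up to order $j$. Therefore
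$$I_j(P_t)\le I(Q_*)\le I(Q_0)+t\log2\to0.$$

Finally, convexity and superadditivity of $x\log x$ give
$$(1-t)I(P_0)+(1-t)\log(1-t)+t\log t\le I(P_t)\le I(P_0).$$
Hence $I(P_{t_j})\to b$, and Theorem 2 is proved. ∎

### 4.4. Lower Bounds for Every Estimator

If $b<B$, then for large $j$ all the laws $P_t$, $0\le t\le1$, belong to $\Pi_B$. Take $c=1/(4C_0)$.

*Proof of Theorem 1(c).* We have $\mathrm{TV}(P_0^{\otimes N},P_{t_j}^{\otimes N})\le Nt_j\le2^{-j}$. By (4) and Theorem 2, $\liminf\mathcal R_{N,j}\ge b/2$. Let $b\uparrow B$. ∎

*Proof of Theorem 1(b).* Take $b=3B/4$, so that $I_j(P_0)-I_j(P_{t_j})\ge B/2$ for large $j$. Write $t=\sin^2\xi$, and cut $[0,\arcsin\sqrt{t_j}]$ into $K=\lceil\pi\sqrt{Nt_j}\rceil$ equal steps. Their length is $h\le1/(2\sqrt N)$. Across some step, from $t$ to $t'$, the MinMI changes by at least $B/(2K)$.

The laws $P_t$ and $P_{t'}$ are images of Bernoulli laws under a common Markov kernel, and those Bernoulli laws have Hellinger affinity $\cos h$. Hence
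$$\mathrm{TV}(P_t^{\otimes N},P_{t'}^{\otimes N})\le(1-\cos^{2N}h)^{1/2}\le h\sqrt N\le1/2.$$
By (4), $\mathcal R_{N,j}\ge B/(8K)\ge(B/40)\min\{1,(Nt_j)^{-1/2}\}$. ∎

Theorem 1 also holds for the non-Gaussian MI $I_j-I_2$, with the estimator $\hat I_{N,j}-\hat I_{N,2}$. Part (a) follows from the triangle inequality. The proofs of (b) and (c) are unchanged, because $\sigma(xy)=0$ gives $I_2(P_t)\le I(Q_0)\to0$.

## 5. MinMI Estimation with Bounded Copula Densities

To prove Theorem 3, we build a law whose dependence is invisible to moments of order $j$. Emptying four remote corners of the plane will make it visible.

### 5.1. A Law with Zero MinMI

Let $n$ be the even number in $\{j+1,j+2\}$. Let $H_n$ be the Hermite polynomial for the weight $e^{-\zeta^2}$, and define
$$\Psi(\zeta)=\frac{H_n(\zeta)e^{-\zeta^2/2}}{H_n(0)},\qquad v(z)=\Psi\big(\sqrt{3/2}\,z\big)\,e^{-z^2/4}.$$
With $\zeta=\sqrt{3/2}\,z$, the product $v\varphi$ is proportional to $H_n(\zeta)e^{-\zeta^2}$. So the even function $v$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $j$.

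We have $\Psi''+(2n+1-\zeta^2)\Psi=0$, with $\Psi(0)=1$ and $\Psi'(0)=0$. The quantity $\Psi'^2+(2n+1-\zeta^2)\Psi^2$ decreases for $\zeta\ge0$. Hence $\Psi^2\le e^{2\zeta^2/(2n+1)}$ for $\zeta^2\le n$. Cramér's inequality $|H_n(\zeta)|e^{-\zeta^2/2}\le1.09\sqrt{2^nn!}$ ([16], Section 22.14), together with $|H_n(0)|=n!/(n/2)!$, gives $|\Psi|\le Cn^{1/4}$ everywhere. Since $v^2=\Psi^2e^{-\zeta^2/3}$, we get $|v|\le1$ for large $j$.

Variation of constants in the differential equation shows that $\Psi(\zeta)-\cos(\sqrt{2n+1}\,\zeta)\to0$ locally uniformly. Thus

$$v(z)-e^{-z^2/4}\cos\lambda z\to0,\qquad\lambda^2=\tfrac32(2n+1)\sim3j.\tag{20}$$

Put $z_\pm=(x\pm y)/\sqrt2$ and $f=\frac14[v(z_-)-v(z_+)]$. This function is odd in each of $x$ and $y$, and $|f|\le1/2$. The law $P=(1+f)\gamma_2$ therefore belongs to $\Pi$. Its moments up to order $j$ are those of $\gamma_2$, so $I_j(P)=0$.

### 5.2. The Effect of Emptying the Corners

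Let $a\in(0,1)$ be an absolute constant to be chosen below. Put $T=\{|x|>a\sqrt j\}$, $\tau=\gamma(T)$ and $\Omega=\mathbb R^2\setminus(T\times T)$. Let $\xi=1$ on $T$ and $\xi=-\tau/(1-\tau)$ elsewhere. Define

$$\tilde P=\big(1-\xi(x)\xi(y)+f\,1_\Omega\big)\gamma_2.\tag{21}$$

For large $j$, this density vanishes on $T\times T$ and lies in $[0,2]$. The marginals are Gaussian, because $\gamma\xi=0$ and $f1_\Omega$ is odd in each variable. Moreover, $\mathrm{TV}(P,\tilde P)\le5\tau^2\le20e^{-a^2j}$.

Let $\omega=\lambda/(2\sqrt2)$, so that $\omega^2\sim3j/8$. The squared moduli of the coefficients of $e^{i\omega x}$ in the basis (17) are the Poisson probabilities of mean $\omega^2$. Let $\mathcal E(x)$ be the truncation of this expansion to degrees at most $2j/5$. Since $2/5>3/8$, we have $\mathcal E-e^{i\omega x}\to0$ in $L^2(\gamma)$.

Write $\mathcal E(x)=\sum_re_r(x/\sqrt j)^r$. For $r\le j$, the coefficient of $(x/\sqrt j)^{r-2l}$ in $h_r$ has modulus at most
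$$\frac{(j/2)^l}{l!}\cdot\frac{j^{r-2l}}{(r-2l)!}.$$
Hence $\sum_r|e_r|\le(j+1)e^{3j/2}\le C^j$.

Let $q$ be the real part of $\mathcal E(x)\mathcal E(y)$ with all monomials of total degree above $j/2$ deleted. Both exponents of a deleted monomial exceed $j/10$. Where $|y|\le a\sqrt j$, the deleted part is therefore at most
$$C^ja^{j/10}\max(1,|x|/\sqrt j)^j,$$
and the symmetric bound holds where $|x|\le a\sqrt j$. Its norm in $L^2(\Omega,\gamma_2)$ is at most $C^ja^{j/10}$, which tends to zero once $a$ is small enough. Consequently,

$$q-\cos(\lambda z_+/2)\to0\quad\text{in }L^2(\Omega,\gamma_2).\tag{22}$$

Now $\tilde P\le2\gamma_2|_\Omega$, and $z_+,z_-$ are independent standard Gaussians under $\gamma_2$. So (20) and (22) give
$$\tilde Pq^2=\tfrac12+\tfrac12P\cos\lambda z_++o(1)=\tfrac12-\tfrac18\gamma(v\cos\lambda z)+o(1)\to\tfrac12-\epsilon_0,\qquad\epsilon_0=\tfrac1{16}\sqrt{2/3}.$$

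Under $\gamma_2$, the variable $\cos^2(\lambda z_+/2)$ lies in $[0,1]$ and its mean tends to $1/2$. Hoeffding's lemma, (22) and $\gamma_2(\Omega)\to1$ give, for fixed $\beta>0$,
$$\log\gamma_2e^{-\beta q^2}\le-\beta/2+\beta^2/8+o(1).$$
Applying (5) to $\beta q^2$ with $\beta=4\epsilon_0$ yields $\liminf I_j(\tilde P)\ge2\epsilon_0^2=1/192$.

If $N\le e^{a^2j/2}$, the total variation distance between the two sample laws tends to zero. By (4), every estimator has an error of at least $1/384-o(1)$ under $P$ or $\tilde P$. This proves Theorem 3. ∎

## 6. Discussion and Conclusions

For Gaussian marginals and monomial constraints, the number of constraints is a poor guide to the worst-case sample size. Over laws of bounded MI, that size is $j^{j/2+o(j)}$, the scale of the Gaussian absolute moment of order $j$. The estimator of PP13, capped at $B$, already reaches the highest possible order, $(2+o(1))\log N/\log\log N$. Bias correction, robust averaging and knowledge of the marginals cannot raise the constant 2.

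Theorem 2 gives the reason. The sensitivity to outliers is a property of the population MinMI itself: outliers too rare to be sampled can move it from the full MI to nearly zero.

These are worst-case statements, and the unfavorable laws depend on $j$. They do not concern the limiting distributions at fixed $j$, and the constants are too crude to prescribe sample sizes at $j=4$, $6$ or $8$. They apply to the MinMI on the whole plane, rather than to the truncated domain used numerically in PP13.

Two gaps remain. Theorem 1 does not identify the term of order $j\log\log j$ in the logarithm of the sample size. For copula densities bounded by 2, the required size is only located between $e^{cj}$ and $j^{j/2+o(j)}$.

## Appendix 1

The Mills ratio bounds give $c\le\varphi(x)\Lambda(x)^2\le C(1+|x|)$. The lower bound says that $\Phi^{-1}(u)$ is a Lipschitz function of $\log(u/(1-u))$. Since $|\log u-\log u'|\le|u-u'|/\sqrt{uu'}$,

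$$|\Phi^{-1}(u)-\Phi^{-1}(u')|^2\le C(u-u')^2\Big[\frac1{uu'}+\frac1{(1-u)(1-u')}\Big].\tag{A1}$$

### Proof of Lemma 1

By (A1), $|X-X'|\le C\Lambda(X)\Lambda(X')/n$. Interpolating with $|X-X'|\le|X|+|X'|$ gives
$$|X-X'|^2\le Cn^{-1/2}\Lambda(X)^{1/2}\Lambda(X')^{1/2}(|X|+|X'|)^{3/2}.$$
Hölder's inequality with exponents $3,3,3$ yields $E|X-X'|^2\le Cn^{-1/2}$, and likewise for $Y$.

On the segment joining the two points, $|\nabla p|\le Cj\|p\|(1+|X|+|X'|+|Y|+|Y'|)^j$. The $L^2$ norm of this bound is at most $\|p\|(Cj)^{j/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Lemma 3

(i) Condition on $(X,Y)$ and put $u=\Phi(X)$. Then $\hat u=\Phi(\hat X_1)=(1+S)/(N+1)$, where $S$ is binomial with parameters $N-1$ and $u$. Since $E(1+S)^{-1}\le1/(Nu)$,
$$E\frac{(\hat u-u)^2}{\hat u}=E\hat u-2u+u^2E\frac1{\hat u}\le\frac{1-2u}{N+1}+\frac uN\le\frac1N.$$
By symmetry, the same bound holds with $1-\hat u$ in the denominator. Now apply (A1).

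(ii) Given $X=x$, the two expectations are bounded by $\min(\eta\Lambda,\eta^2\Lambda^2)$ and $\min(\eta\Lambda,\eta^2\Lambda^2/|x-z|)$, respectively. The set $\{\eta\Lambda\le1\}$ is an interval $[-\ell,\ell]$ with $\ell\le C\sqrt{\log(1/\eta)}$. Outside it, the substitution $u=\Phi(x)$ gives $\int\eta\Lambda\,d\gamma\le C\eta^2$.

Inside it, we have $\varphi\eta\Lambda\le1$ and $\varphi\eta^2\Lambda^2\le\lambda:=C(1+\ell)\eta^2$. The first integral is therefore at most $2\ell\lambda$. The second is at most
$$\int_{-\ell}^{\ell}\min\Big(1,\frac\lambda{|x-z|}\Big)dx\le2\lambda\big(1+\ell+\log_+(1/\lambda)\big).$$
Both bounds are at most $C\eta^2\log^2(1/\eta)$.

(iii) For $Q\in\Pi$, the Cauchy–Schwarz inequality gives $Qf^2\le\gamma e^{x^2/8}<\infty$. This proves the first claim and the bound $E|E_Nf-Pf|\le C/\sqrt N$.

By (i), the $L^{3/2}$ norms of $\Delta_X$ and $\Delta_Y$ are at most $C/\sqrt N$. The mean value theorem gives
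$$|f(\hat X_1,\hat Y_1)-f(X,Y)|\le(|\Delta_X|+|\Delta_Y|)\,e^{(X^2+Y^2+\hat X_1^2+\hat Y_1^2)/32}.$$
The rank of $X_1$ is uniform. Comparing each quantile with the adjacent quantile interval farther from zero gives $Ee^{3\hat X_1^2/8}\le2\gamma e^{3x^2/8}<\infty$, and likewise for $\hat Y_1$. By Hölder's inequality with four equal exponents, the exponential factor above is bounded in $L^3$. A last application with exponents $3/2$ and $3$ yields $E|\hat E_Nf-E_Nf|\le C/\sqrt N$. ∎
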